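# How Short Can a Pilot Be? A Square-Root Law for Forecasting Per-Rater Empirical-Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-rater calibration of a reward model can be planned from a pilot in which $J$ raters give $m$ ratings each, and then deployed on raters who give $n\ge m$ ratings. We determine how large the pilot must be when the rater population is arbitrary and ratings are i.i.d. given the rater. On a $d$-point rating scale, or in a known regular $d$-parameter rater model, the conditions

$$m\gtrsim\sqrt{dn},\qquad \log J\gtrsim d\Big(\frac nm+\log\frac nd\Big)$$

suffice both to forecast the Bayes risk at $n$ and to attain it, within any fixed multiple of $1/n$. Once $n/d$ exceeds a constant, both conditions are necessary up to constants, on every such scale and in a Bradley–Terry model.

The square-root law also holds without a known model. Suppose the true raters form a set of metric dimension $d$ on which $\chi^2$ and squared Hellinger distance are comparable. Then the exact law of $O(\sqrt{dn})$ ratings per rater fixes the law of $n$ ratings, among all populations, up to $e^{-d}$ in total variation.

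## 1 Introduction and Related Work

Annotators in Reinforcement Learning from Human Feedback use rating scales differently. The PEBS estimator of Raj (2026) corrects for this by shrinking per-rater calibrators toward a population mean, following Morris (1983). That paper also gives a closed-form forecast of the resulting gain from a short pilot. The forecast is accurate on four continuous-rating corpora. On an ordinal corpus it predicts $17.96\%$ against an observed $0.47\%$, and the ordinal case is left open.

With Gaussian effects and noise, linear shrinkage is optimal, so the variance components give the best achievable risk at every sample size. For other populations they give only an upper bound. This raises a design question: **how many raters, and how many ratings from each, reveal the best that calibration can do for a rater with $n$ ratings?** Robbins (1956) noticed that $m$ binary trials per unit do not identify even the Bayes rule for $m$ trials. We show that approximate identification nevertheless extends to about $m^2/d$ ratings.

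**Learning a population from grouped samples.** A mixture of $k$ rater types is identified, among such mixtures, by $2k-1$ ratings per rater (Rabani et al., 2014; Vandermeulen & Scott, 2019). Li et al. (2015) learn continuous mixtures that lie in a low-dimensional linear space, in transportation distance. For binary ratings, Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein errors of order $1/m$ and $1/\sqrt{m\log J}$ in the respective regimes.

These bounds control the law of $n$ ratings by coupling, which needs accuracy $n^{-1/2}$. Our argument localizes raters only at the coarser scale $\sqrt{d/n}$.

**Extrapolation from a pilot.** Logarithmic horizons are familiar from unseen-species prediction (Orlitsky et al., 2016). The closest result to ours is *Statistical Limits and Adaptive Estimation of pass@N* (2026). It treats one linear functional of a binary mixture and finds, in our notation, the conditions $m\gg\sqrt n$ and $\log J\gg n/m$. The one-dimensional form of the two thresholds is therefore not new. We treat the whole law of $n$ ratings, the nonlinear Bayes risk and the optimal rule, with the sharp order in the dimension.

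Other recent work forecasts particular learners from panel pilots (*How Much Is Left to Learn?*, 2027) or studies calibration and encoding with few labels per unit (Li & Yang, 2026; Hernández, 2026).

**Contributions.** Theorem 1 proves the square-root law for arbitrary populations on a finite scale, for regular parametric models, and for regular low-dimensional populations whose model is unknown. In the first two settings, Theorem 2 turns it into a finite-pilot forecaster and a nearly Bayes calibrator. Theorem 3 shows that the requirements on $m$ and $\log J$ have the optimal worst-case order. The paper is theoretical and reports no experiments.

## 2 Method

### 2.1 Rater populations and the forecast target

A rating is a point of a standard Borel space $\mathcal X$. It may include the item shown and that item's reward-model score. A *rater* is a probability law $P$ on $\mathcal X$, and a *population* is a law $\Pi$ on raters. Thus $k$ ratings from a random rater have law

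$$\Pi_k=\int P^{\otimes k}\,d\Pi(P).$$

A pilot consists of $J$ independent draws from $\Pi_m$.

Let $\|\cdot\|$ be the total variation norm of a signed or complex measure. For two populations put $\mathrm{TV}_k=\frac12\|\Pi_k-\Pi'_k\|$. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\frac12\|P-Q\|\le h$ and $h^2\le\chi^2$ throughout.

The calibration parameter is $\theta(P)=\int f\,dP$, with $f$ scaled so that

$$\int (f-\theta(P))^4\,dP\le \tfrac1{12}\tag{1}$$

for all raters under consideration. Every $[0,1]$-valued $f$ satisfies (1). A rater's mean rating has this form. So do the least-squares slope and offset when all raters see items from one distribution.

Let $R_n(\delta,\Pi)$ be the mean squared error of a rule $\delta$ that estimates $\theta(P)$ from $n$ ratings of a new rater $P\sim\Pi$. The forecast target is the Bayes risk

$$R_n(\Pi)=\inf_\delta R_n(\delta,\Pi).$$

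The best gain over complete pooling is $\operatorname{Var}_\Pi\theta-R_n(\Pi)$. The rater's own average already has risk $O(1/n)$, so an informative forecast of $R_n$ must have error below a small multiple of $1/n$.

### 2.2 Three rater models

The true population is supported on a set $\mathcal P$ of one of the following kinds. Here $d\ge1$ is an integer and $\kappa\ge1$.

**(A) Finite scale.** $\mathcal X$ has $d\ge2$ points and $\mathcal P$ contains all laws on it.

**(B) Known regular model.** There is a statistic $\zeta:\mathcal X\to\mathbb R^d$, with mean $a(P)=\int\zeta\,dP$, such that for $P,Q\in\mathcal P$,

$$\int\zeta\zeta^\top dP\preceq I,\qquad \chi^2(P\|Q)\le\kappa\,|a(P)-a(Q)|^2 .$$

**(C) Unknown regular model.** We have $\chi^2(P\|Q)\le\kappa h^2(P,Q)$ on $\mathcal P$. In addition, for all $\varepsilon>0$ and $t\ge1$, every $\varepsilon$-separated set $\mathcal N\subset\mathcal P$ of Hellinger diameter at most $t\varepsilon$ satisfies

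$$|\mathcal N|\le(\kappa t)^d.\tag{2}$$

Setting (B) includes the PEBS model $s=\alpha x+\beta+\text{noise}$, with known Gaussian noise, bounded $(\alpha,\beta)$ and a bounded nonconstant score $x$ of known law. Take $\zeta\propto s\,(x,1)$.

It also includes personalized Bradley–Terry labels $y=\pm1$ with log-odds $x\cdot w$, where $x$ has a known law, $\mathbb Exx^\top=I$ and $|x\cdot w|\le B$. Take $\zeta=yx$. The map $w\mapsto\mathbb E[x\tanh(x\cdot w/2)]$ is strongly monotone, and $\kappa$ depends only on $B$.

### 2.3 The forecaster

We use one classical fact (Birgé, 1983; Le Cam, 1986, Chapter 16).

**Testing fact.** *If two dominated convex sets of laws are at Hellinger distance at least $\Delta$, there is a possibly randomized test between them, based on $N$ i.i.d. observations, whose worst-case error probabilities are both at most $e^{-N\Delta^2/2}$.*

Write $\bar f$ for the average of $f$ over the new rater's $n$ ratings.

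> **Algorithm 1: pilot forecast and calibration, settings (A) and (B)**
>
> 1. Given $\epsilon\in(0,\frac12)$, set $D=d+\lceil\log(1/\epsilon)\rceil$ and $\gamma=e^{-9D}$.
> 2. Cover the populations on $\mathcal P$ by as few $\mathrm{TV}_{2n}$-balls of radius $\gamma$ as possible.
> 3. For each two centres more than $3\gamma$ apart, use the pilot to test between their balls.
> 4. Let $\hat\Pi$ be the first centre that loses no test, or any centre if none exists.
> 5. Return $\hat R=R_n(\hat\Pi)$ and the rule $\hat\delta$ obtained by clipping the Bayes rule of $\hat\Pi$ to $\bar f\pm(\epsilon n)^{-1/2}$.

The next proposition explains why the algorithm fits the law of $2n$ ratings.

**Proposition 1 (Risk transfer).** *Assume (1) under both populations. For $T\ge1$ put $e_T=8T^2\sqrt{\mathrm{TV}_{2n}}+1/(4T^2)$. Then $|R_n(\Pi)-R_n(\Pi')|\le e_T/n$. The Bayes rule of $\Pi'$, clipped to $\bar f\pm T/\sqrt n$, has risk at most $R_n(\Pi)+2e_T/n$ under $\Pi$.*

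*Proof.* Put $W=\sqrt n(\theta-\bar f)$. By (1), $\mathbb EW^4\le1/4$. A rule $\bar f+V/\sqrt n$ has risk $\mathbb E(V-W)^2/n$. Clipping $V$ to $[-T,T]$ raises $\mathbb E(V-W)^2$ by at most $\mathbb E(|W|-T)_+^2\le1/(4T^2)$.

Let $\bar f'$ be the average over $n$ further ratings, and put $U=\sqrt n(\bar f'-\bar f)$. Then $\mathbb E(V-W)^2=\mathbb E\ell$, where $\ell=(V-U)^2-U^2/2$ is a function of $2n$ ratings. Since $\mathbb EU^2\le1$ and $\mathbb EU^4\le4$, we have $(\mathbb E\ell^2)^{1/2}\le4T^2$ when $|V|\le T$. By Cauchy–Schwarz, $\mathbb E\ell$ differs between the populations by at most $8T^2\sqrt{\mathrm{TV}_{2n}}$. Apply this to the two clipped Bayes rules. ∎

## 3 Results

Constants are absolute in setting (A) and depend only on $\kappa$ in (B) and (C). Define

$$H_D=D\Big(\frac nm+\log\frac nD\Big).$$

### 3.1 The square-root law

**Theorem 1 (Short histories determine long ones).** *There is a constant $C$ with the following property. Let $D\ge d$ be an integer, let $C\sqrt{nD}\le m\le n$, and let $\Pi$ be supported on $\mathcal P$. Then*

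$$\mathrm{TV}_n\le e^{-D}$$

*in each of these cases:*

1. *in setting (A) or (B), $\Pi'$ is supported on $\mathcal P$ and $\mathrm{TV}_m\le e^{-CH_D}$;*
2. *in setting (C), $\Pi'$ is any population with $\Pi'_m=\Pi_m$.*

Case 2 assumes nothing about the size of $\mathcal X$ or the dimension of the competitor $\Pi'$. It also needs no smooth parametrization of $\mathcal P$.

The proof is in Appendix A. The probability of an event concerning $n$ ratings is a polynomial of degree $n$ in $P$. On a Hellinger ball of radius $\sqrt{D/n}$, degree $O(D)$ approximates it well. The remaining cost lies in cutting these local approximations off and adding them, and this takes about $\sqrt{nD}$ ratings.

### 3.2 Forecasting from a finite pilot

**Theorem 2 (Sufficient pilot size).** *There is a constant $C$ such that the following holds in settings (A) and (B). Let $\epsilon\in(0,\frac12)$ and $D=d+\lceil\log(1/\epsilon)\rceil$. If*

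$$C\sqrt{nD}\le m\le n\qquad\text{and}\qquad\log J\ge CH_D,$$

*then for every population on $\mathcal P$ and every $f$ satisfying (1), Algorithm 1 gives*

$$\mathbb E|\hat R-R_n(\Pi)|\le\frac\epsilon n,\qquad \mathbb ER_n(\hat\delta,\Pi)-R_n(\Pi)\le\frac\epsilon n .$$

The proof is in Appendix B.

### 3.3 Failure of smaller pilots

Let $\mathcal P_d$ be the following family, indexed by $u\in[-1,1]^d$. An item $l\in\{1,\dots,d\}$ is drawn uniformly, and the rater answers $y=\pm1$ with mean $u_l/2$. Let $f$ be $[0,1]$-valued, with $f(l,+)-f(l,-)\ge\frac12$ for every $l$.

This is a Bradley–Terry model with $x=\sqrt d\,e_l$, and it satisfies (B) and (C) with an absolute $\kappa$. It also embeds in every scale $\{1,\dots,K\}$ with $K\ge2d$: send $(l,-)$ to $l$ and $(l,+)$ to $l+K-d$. The rating itself, rescaled to $[0,1]$, is then a permitted $f$.

**Theorem 3 (Necessary pilot size).** *There is an absolute $c>0$ such that the following holds for $d\le cn$. If*

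$$m\le c\sqrt{nd}\qquad\text{or}\qquad\log J\le cH_d,$$

*then every forecast $\hat R$ and every rule $\hat\delta$ built from the pilot satisfy*

$$\sup_\Pi\mathbb E|\hat R-R_n(\Pi)|\ge\frac1{1000n},\qquad \sup_\Pi\big[\mathbb ER_n(\hat\delta,\Pi)-R_n(\Pi)\big]\ge\frac1{1000n},$$

*where the suprema are over populations on $\mathcal P_d$. If $m\le c\sqrt{nd}$, two such populations have the same pilot law and Bayes risks at least $1/(500n)$ apart.*

The proof is in Appendix C.

*Consequence.* Fix $\epsilon<10^{-3}$ and consider the mean rating on a $K$-point scale, with $n/K$ above a constant. The shortest usable pilot has $m\asymp\sqrt{Kn}$. From a constant multiple of that length up to $m=n$, the least sufficient number of raters satisfies

$$\log J\asymp K\Big(\frac nm+\log\frac nK\Big).$$

## 4 Discussion

**More raters or more ratings.** Suppose $J$ exceeds the basic requirement $(n/d)^{Cd}$. The worst-case forecast horizon is then of order $m\min\{m,\log J\}/d$, as long as this is at least $m$. Adding raters helps only logarithmically, and stops helping when $\log J$ reaches order $m$.

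**Fine rating scales.** If $K\ge n$ and $n$ is large, Theorem 3 applies with $d$ proportional to $n$. No number of raters then permits extrapolation beyond a constant multiple of $m$. On a fine scale, a longer forecast must rest on a structural assumption such as (B) or (C).

**Training on short histories.** Case 2 of Theorem 1 is also a length-generalization statement. Any mixture-of-i.i.d. sequence model that exactly matches a population from setting (C) on histories of length $m$ nearly matches it up to length of order $m^2/d$.

## 5 Limitations

**Model scope.** Raters may not drift, and items may not depend on earlier answers. Setting (C) has an identification theorem but no finite-$J$ guarantee. We do not know whether its $\chi^2$ condition can be removed.

**Worst-case scope.** Necessity is proved for finite scales and for $\mathcal P_d$. Particular models may allow shorter pilots. The lower bound concerns the best achievable risk, and it does not explain the specific ordinal forecast error reported by Raj (2026).

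**Constants and computation.** The constants are large, and the number of raters is determined only up to a constant factor in its logarithm. Algorithm 1 is not computationally efficient.

## A Proof of Theorem 1 (square-root law)

Steps 1–4 prove one lemma, and Steps 5–7 apply it to the three settings. Localizing before approximating is in the spirit of Han et al. (2018). One-sided approximation and amplifying polynomials appear in Diakonikolas et al. (2010). The constants $C_1,C_2,\dots$ depend only on $\kappa$.

**Lemma 1.** *Let $\Pi$ be supported on a set $\mathcal P$ satisfying (2). Let $q(P,Q)$ be a function such that, for each $Q\in\mathcal P$:*

- *$h^2(P,Q)\le q(P,Q)<\infty$ for $(\Pi+\Pi')$-almost every $P$;*
- *$q(P,Q)\le\kappa h^2(P,Q)$ for $P\in\mathcal P$.*

*There is an integer $L=L(\kappa)$ such that, for integers $D\ge d$ with $r=LD\le n$ and for $0<S\le n$,*

$$\mathrm{TV}_n\le\tfrac12e^{-D}+\eta\exp\Big\{C_1D\Big(\frac nS+\log\frac nD\Big)\Big\},$$

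*where*

$$\eta=\sup_{Q\in\mathcal P,\ 0\le s\le S}\Big\|\int e^{-sq(P,Q)}P^{\otimes2r}\,d(\Pi-\Pi')(P)\Big\|.$$

**Step 1: Partition of unity.** Put $\varepsilon^2=D/n$, and let $P_1,\dots,P_M$ be a maximal $\varepsilon$-separated subset of $\mathcal P$. By (2), $M\le(\kappa\sqrt{2n/D})^d$. Write $q_i=q(P,P_i)$. Condition (2) also makes $\mathcal P$ separable, hence dominated.

Fix an integer $t_0\ge4$. Whenever $h(P_i,P_j)>t_0\varepsilon$, use $n$ ratings to test between the convex hulls of the $\varepsilon$-balls in $\mathcal P$ around $P_i$ and $P_j$. Hellinger balls are convex, so the hulls are at least $h(P_i,P_j)/2$ apart. The errors are therefore at most $e^{-nh^2(P_i,P_j)/8}$. Let $\hat\imath$ be the first index that loses no test, or $1$ if there is none.

Suppose $P\in\mathcal P$ is within $\varepsilon$ of $P_i$. Then $i$ loses some test with probability at most

$$\sum_{t\ge t_0}(2\kappa(t+1))^de^{-t^2D/8}\le\tfrac18e^{-D},$$

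provided $t_0=t_0(\kappa)$ is large. If $i$ loses no test, then $h(P_{\hat\imath},P_i)\le t_0\varepsilon$. Hence, with $\rho=\kappa(t_0+1)^2D/n$,

$$\Pr\nolimits_P(q_{\hat\imath}>\rho)\le\tfrac18e^{-D}\qquad(P\in\mathcal P).\tag{3}$$

Fix an event $E\subset\mathcal X^n$. For every law $P$ define

$$F(P)=P^{\otimes n}(E),\qquad F_i(P)=F(P)\Pr\nolimits_P(\hat\imath=i).$$

Then $\sum_iF_i=F$, and $F_i(P)=\int\varphi_i\,dP^{\otimes2n}$ with $0\le\varphi_i\le1$.

**Step 2: Local Taylor expansion.** Fix $i$ and $P$, and write $h=h(P,P_i)$. For complex $z$ put

$$G(z)=\int\varphi_i\,d\big(P_i+z(P-P_i)\big)^{\otimes2n}.$$

Let $\tilde F_i(P)$ be the sum of the coefficients of $G$ of degree below $2r$.

Write $\nu=(P+P_i)/2$ and $dP=(1+u)\,d\nu$. Then $\int u\,d\nu=0$ and $\int u^2d\nu\le h^2$, so

$$\|P_i+z(P-P_i)\|=\int|1+(2z-1)u|\,d\nu\le(1+|2z-1|^2h^2)^{1/2}.$$

For $|z|\ge1$ this is at most $1+\frac92|z|^2h^2$. By convexity along rays, the norm is at most $1+\frac92|z|h^2$ for $|z|\le1$. With $v=9nq_i/r$, it follows that

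$$|G(z)|\le\exp\{rv\max(|z|,|z|^2)\}.$$

We apply Cauchy's estimate in two cases.

- If $0<v\le\frac14$, the circle $|z|=v^{-1/2}$ gives $|F_i-\tilde F_i|\le2e^rv^r\le(8v)^r$.
- If $v>\frac14$, the circle $|z|=1/(4v)$ gives $|F_i-\tilde F_i|\le1+2re^{r/4}(4v)^{2r}\le(8v)^{2r}$.

The case $v=0$ is trivial. Thus, almost surely under both populations,

$$|F_i-\tilde F_i|\le(72nq_i/r)^r+(72nq_i/r)^{2r}.\tag{4}$$

Expanding the tensor power also shows that $\tilde F_i(P)=\int\tilde\varphi_i\,dP^{\otimes2r}$, where

$$|\tilde\varphi_i|\le\sum_{j<2r}\binom{2n}j2^j\le(2en/r)^{2r}.\tag{5}$$

**Step 3: A narrow cutoff from wide exponentials.** Put $b=\lceil r/(2\rho S)\rceil$ and $s_0=1/(12\rho b^2)$. For $x=\cos^2\vartheta$ define

$$g(x)=x\Big(\frac{\sin b\vartheta}{b\sin\vartheta}\Big)^2 .$$

This is a polynomial of degree $b$ that maps $[0,1]$ into $[0,1]$. By the Chebyshev recurrence, its coefficients have absolute sum at most $9^{b-1}$.

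The squared factor equals $1-2b^{-2}\sum_{j,l=1}^b\sin^2((j-l)\vartheta)$, which is at least $1-\frac{b^2-1}3(1-x)$. Therefore

$$1-g(x)\le b^2(1-x),\qquad g(x)\le\frac{x}{b^2(1-x)}.$$

At $x=e^{-s_0q}$ these bounds give $1-g\le q/(12\rho)$ and $g\le12\rho/q$.

Define $\phi(q)=\Pr\{\mathrm{Bin}(6r,g(e^{-s_0q}))\ge3r\}$, which lies in $[0,1]$ for all $q\ge0$. A union bound gives $\phi\le(4g)^{3r}$ and $1-\phi\le(4(1-g))^{3r}$. Hence

$$\phi(q)\le(48\rho/q)^{3r}\ \text{ for }q>0,\qquad1-\phi(q)\le27^{-r}\ \text{ for }q\le\rho.\tag{6}$$

As a polynomial in $e^{-s_0q}$, the function $\phi$ has degree at most $6rb$, and $6rbs_0\le S$. Consequently

$$\phi(q)=\sum_jc_je^{-s_jq},\qquad0\le s_j\le S,\qquad\sum_j|c_j|\le9^{6rb}.\tag{7}$$

**Step 4: Aggregation.** Put $y_i=q_i/(48\rho)$. For large $L$ we have $72nq_i/r\le y_i/e$. Then (4) and (6) give

$$\phi(q_i)|F_i-\tilde F_i|\le2e^{-r}\min(1,y_i^{-r}).$$

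Since $h^2\le q_i$, condition (2) allows at most $(C_22^j)^d$ indices with $y_i\le4^j$. This holds whether or not $P$ belongs to $\mathcal P$. Summing over $j\ge0$ and using $r\ge d$,

$$\sum_i\phi(q_i)|F_i-\tilde F_i|\le C_3^De^{-r}\le\tfrac18e^{-D}.$$

Here $C_3$ does not depend on $L$, so the last inequality holds for large $L$.

Let $\Phi=\sum_i\phi(q_i)\tilde F_i$. Since $0\le\phi\le1$, we have $\Phi\le F+\frac18e^{-D}$ almost surely under $\Pi'$. By (3) and (6), we have $\Phi\ge F-\frac38e^{-D}$ almost surely under $\Pi$. Therefore

$$\Pi_n(E)-\Pi'_n(E)\le\tfrac12e^{-D}+\int\Phi\,d(\Pi-\Pi').$$

By (5) and (7), the integral is at most $M\,9^{6rb}(2en/r)^{2r}\eta$. Finally $rb\le C_4Dn/S$. Taking the supremum over $E$ proves Lemma 1. ∎

We now choose the constant $C$ of the theorem, after all other constants. The hypothesis $C\sqrt{nD}\le m\le n$ and the inequality $\log x\le\sqrt x$ give

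$$D\le m/C^2,\qquad D\le H_D\le2m/C.\tag{8}$$

In particular $2r\le m/2$ when $C$ is large.

**Step 5: Setting (C).** Take $q(P,Q)=\chi^2(P\|Q)$ and fix $Q\in\mathcal P$. Choose increasing finite partitions that generate the $\sigma$-algebra. Let $q_\ell$ be the $\chi^2$ divergence computed on the $\ell$th partition, so that $q_\ell\uparrow q$.

Because $\Pi_1=\Pi'_1$, every $Q$-null cell is $P$-null almost surely under both populations. Thus $q_\ell$ is almost surely a quadratic polynomial in finitely many cell probabilities. It is at most $2\kappa$ on $\mathcal P$. Matching its expectation and using monotone convergence shows that $q<\infty$ almost surely under $\Pi'$.

Put $p=\lfloor m/4\rfloor$ and $S=p/(2e^2\kappa)$. For $j\le p$, the measure $\int q_\ell^jP^{\otimes2r}d\Pi$ is determined by $\Pi_m$, so it is the same for $\Pi'$. For $x\ge0$, the Taylor polynomial of $e^{-x}$ of degree $p-1$ has error at most $x^p/p!$. Hence, for $s\le S$,

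$$\Big\|\int e^{-sq_\ell}P^{\otimes2r}d(\Pi-\Pi')\Big\|\le2\int\frac{(sq_\ell)^p}{p!}\,d\Pi\le2e^{-p}.$$

Letting $\ell\to\infty$ gives $\eta\le2e^{-p}$. Lemma 1 yields $\mathrm{TV}_n\le\frac12e^{-D}+2e^{-p+C_5H_D}$. By (8), this is at most $e^{-D}$ for large $C$.

**Step 6: Setting (B).** In this step we use only $\int\zeta\zeta^\top dP\preceq I$ and the weaker hypothesis

$$h^2(P,Q)\le\kappa|a(P)-a(Q)|^2.\tag{9}$$

Cauchy–Schwarz gives $|a(P)-a(Q)|\le2h(P,Q)$. A volume comparison in $\mathbb R^d$ then proves (2) with $5\kappa$ in place of $\kappa$. So Lemma 1 applies to $q=\kappa|a(P)-a(Q)|^2$.

Let $N\sim\mathrm{Poisson}(\lambda)$ with $\lambda=m/8$, so that $\Pr(N>m/2)\le e^{-m/4}$. For $\xi\in\mathbb R^d$ put

$$Z=\prod_{j\le N}\big(1+\mathrm i\,\xi\cdot\zeta(X_j)/\lambda\big).$$

Then $\mathbb E_PZ=e^{\mathrm i\xi\cdot a(P)}$ and $\mathbb E_P|Z|^2\le e^{|\xi|^2/\lambda}$.

Multiply $Z\,1\{N\le m/2\}$ by any function of $2r$ other ratings that is bounded by one. The product uses at most $m$ ratings. Apply Cauchy–Schwarz once to the truncation and once to the change of population. This gives

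$$\Big\|\int e^{\mathrm i\xi\cdot a(P)}P^{\otimes2r}d(\Pi-\Pi')\Big\|\le2e^{|\xi|^2/(2\lambda)}\big(\sqrt{\mathrm{TV}_m}+e^{-m/8}\big).$$

For $\xi\sim\mathcal N(0,2s\kappa I)$ we have $e^{-sq}=\mathbb Ee^{\mathrm i\xi\cdot(a(P)-a(Q))}$. If $s\le S=m/(32\kappa)$, then $\mathbb Ee^{|\xi|^2/(2\lambda)}\le2^{d/2}$. Lemma 1 now gives

$$\mathrm{TV}_n\le\tfrac12e^{-D}+\big(\sqrt{\mathrm{TV}_m}+e^{-m/8}\big)e^{C_6H_D}.$$

The hypothesis on $\mathrm{TV}_m$ and (8) complete this case.

**Step 7: Setting (A).** The probability simplex is not regular near its boundary, so we enlarge the observation. Give each rater independent uniform phases $\vartheta_x$, $x\in\mathcal X$, and set $\psi_x=\sqrt{P(x)}\,e^{\mathrm i\vartheta_x}$. Then $\psi$ is a unit vector in $\mathbb C^d=\mathbb R^{2d}$. An enlarged rating is a pair

$$(X,Y)\sim P\otimes\mathcal N(\psi,I_{2d}).$$

Two enlarged laws have squared Hellinger distance at most $\frac54|\psi-\psi'|^2$. With $\zeta=Y/\sqrt2$, they satisfy the hypotheses of Step 6 in dimension $2d$ with $\kappa=3$.

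We claim that $m'=\lfloor m/4\rfloor$ enlarged ratings can be simulated from ordinary ones. Their Gaussian parts can be generated from their mean $\bar Y$. Given $P$, and after averaging over the phases, the complex coordinates of $\bar Y$ are independent and rotation invariant.

Moreover, $m'|\bar Y_x|^2$ is noncentral $\chi^2_2$ with noncentrality $m'P(x)$. It therefore has the law of a central $\chi^2_{2+2N_x}$ variable with $N_x\sim\mathrm{Poisson}(m'P(x)/2)$. These $N_x$ are exactly the counts in an ordinary sample of $\mathrm{Poisson}(m'/2)$ size.

The simulation needs at most $m'+m/2\le m$ ratings, except on an event of probability at most $e^{-m/4}$ that is independent of the rater. The enlarged $m'$-rating laws of the two populations are thus within $\mathrm{TV}_m+e^{-m/4}$. By (8), for large $C$, Step 6 applies with $(m',2D)$ in place of $(m,D)$. Discarding the Gaussian parts gives $\mathrm{TV}_n\le e^{-2D}$. ∎

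## B Proof of Theorem 2 (sufficient pilot size)

**Step 1: Size of the cover.** We show that the number $N$ of balls in Algorithm 1 satisfies $\log N\le e^{C_7H_D}$. We use that $x\log(n/x)$ increases on $[1,n/e]$.

In setting (A), $\Pi_{2n}$ is determined by the law of the histogram, and total variation is preserved. The histogram takes at most $(3en/d)^d$ values. A volume bound gives $\log N\le(3en/d)^d\log(1+1/\gamma)$, as required.

In setting (B), take a maximal $\sqrt{D/n}$-separated set $P_1,\dots,P_M$, and put $\nu=M^{-1}\sum_iP_i^{\otimes2n}$. Since $\chi^2\le4\kappa h^2$ on $\mathcal P$, every $P\in\mathcal P$ satisfies

$$\int\Big(\frac{dP^{\otimes2n}}{d\nu}\Big)^2d\nu\le Me^{8\kappa D}.$$

Draw $N_0=\lceil Me^{8\kappa D}/\gamma^2\rceil$ raters from $\Pi$. By a variance calculation, their empirical population is within $\gamma/2$ of $\Pi$ in expected $\mathrm{TV}_{2n}$. Rounding each rater to a Hellinger net of radius $\gamma/(2\sqrt{2n})$ costs at most another $\gamma/2$. Hence $\log N\le N_0\,d\log(C_8\sqrt n/\gamma)\le e^{C_7H_D}$.

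**Step 2: The tests.** If two centres are more than $3\gamma$ apart, any two members of their respective balls are more than $\gamma=e^{-9D}$ apart in $\mathrm{TV}_{2n}$. Apply Theorem 1 with $(2n,9D)$ in place of $(n,D)$. It shows that their $m$-rating laws are at distance at least $\Delta=e^{-C_9H_D}$, in total variation and hence in Hellinger distance.

These two sets of $m$-rating laws are convex and dominated. By the testing fact, a centre whose ball contains $\Pi$ wins all its tests except with probability $Ne^{-J\Delta^2/2}$. This is at most $\gamma$ for large $C$. When that centre wins all its tests, $\hat\Pi$ is within $4\gamma$ of $\Pi$. Thus $\mathbb E\,\mathrm{TV}_{2n}(\hat\Pi,\Pi)\le5\gamma$.

**Step 3: Risk.** Apply Proposition 1 with $T=\epsilon^{-1/2}$. Since $\gamma\le e^{-9}\epsilon^9$,

$$\mathbb Ee_T\le8\sqrt{5\gamma}/\epsilon+\epsilon/4\le\epsilon/2 .$$

Both conclusions follow. ∎

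## C Proof of Theorem 3 (necessary pilot size)

We compare a diffuse population with random discrete ones. The pilot cannot distinguish them, but under a discrete population $n$ ratings usually identify the rater exactly. The construction combines Shannon's random-coding argument with a weighted form of lattice quadrature (Sloan & Joe, 1994).

Fix a small absolute constant $\alpha>0$. The constant $c$ is chosen afterwards.

**Step 1: The diffuse population.** For $\omega$ in the torus $(\mathbb R/2\pi\mathbb Z)^d$, let $P_\omega\in\mathcal P_d$ have $u_l=\cos\omega_l$. Let $\Pi^0$ be the population with $\omega$ uniform. The variables $p_l=(1+u_l)/2$ are then independent $\mathrm{Beta}(\frac12,\frac12)$. The target $\theta$ is affine in them, with coefficients at least $1/(4d)$.

An answer can be generated by drawing a sign of mean $u_l$ and flipping it with probability $1/4$. Revealing the unflipped signs can only reduce the Bayes risk. With $n_l$ such signs, the Bayes risk for $p_l$ is $1/(8(n_l+1))$. Since $\mathbb En_l=n/d$, Jensen's inequality gives

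$$nR_n(\Pi^0)\ge\frac{n}{128(n+d)}\ge\frac1{256}.\tag{10}$$

**Step 2: Discrete populations have small risk.** Let the points $\omega^{(j)}$ be uniform and pairwise independent. Let $\Pi'$ give deterministic weight $w_j$ to $P_{\omega^{(j)}}$. Suppose that an index set $I$ carries weight at least $1-\alpha$, and that

$$|I|\le(c_0\sqrt{n/d})^d,\qquad c_0=\alpha^4/64.\tag{11}$$

We claim that, averaging over the points,

$$\mathbb E\,nR_n(\Pi')\le\sqrt{8\alpha}.\tag{12}$$

The estimator $\hat u=(2d/n)\sum_iy_ie_{l_i}$ is unbiased, and $\mathbb E|\hat u-u|^2\le4d^2/n$. Put $\Delta^2=16d/(n\alpha)$. Then $|\hat u-u|\le\Delta\sqrt d/2$ except with probability $\alpha$.

For $\vartheta,\vartheta'\in[0,\pi]$, concavity of the sine gives $|\cos\vartheta-\cos\vartheta'|\ge\frac12|\vartheta-\vartheta'|\sin\vartheta$. Thus, for an independent uniform $\omega'$ with cosines $u'$,

$$\Pr\big(|u'-u|\le\Delta\sqrt d\,\big|\,\omega\big)\le e^d\prod_l\mathbb E\big[e^{-(u'_l-u_l)^2/\Delta^2}\,\big|\,\omega\big]\le\prod_l\frac{4\Delta}{|\sin\omega_l|}.$$

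Since $\mathbb E|\sin\omega_l|^{-1/2}\le2$, the last product is at most $(16\Delta)^d\alpha^{-2}$ except with probability $\alpha$. By (11), $|I|(16\Delta)^d\alpha^{-2}\le\alpha$. Choosing the index in $I$ whose cosines are nearest to $\hat u$ therefore identifies the rater with average error probability at most $4\alpha$.

Now draw a second index from the posterior. It differs from the true index with probability at most $8\alpha$. Let $W$ and $W'$ be the corresponding values of $\sqrt n(\theta-\bar f)$. Then $\mathbb E\,nR_n(\Pi')=\frac12\mathbb E(W-W')^2$ and $\mathbb E(W-W')^4\le4$. Cauchy–Schwarz proves (12).

**Step 3: Too few ratings.** Expand $P_\omega^{\otimes m}=\sum_{k\in\mathbb Z^d}\mu_ke^{\mathrm ik\cdot\omega}$, where the $\mu_k$ are complex measures. They vanish for $|k|_1>m$.

For complex $z$ we have $\frac12(|1+\cos z|+|1-\cos z|)=\cosh(\operatorname{Im}z)$, and random flipping does not increase the norm. Shift each coordinate of the Fourier integral by $-\mathrm it\operatorname{sign}k_l$. This gives $\|\mu_k\|\le e^{-t|k|_1}\cosh^mt$. Taking $t=|k|_1/m$,

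$$\|\mu_k\|\le e^{-|k|_1^2/(2m)}.\tag{13}$$

Put $c_1=c_0\alpha^2/77$ and $B=c_1\sqrt{nd}$. For small $c$ we have $B\ge d$. For $t\ge1$, at most $(11tB/d)^d$ integer vectors satisfy $|k|_1\le tB$. Let $\lambda=\alpha(11B/d)^{-d}$, and define weights by

$$\sum_{j\in\mathbb Z}w_je^{\mathrm ijx}=(1-|x|/\lambda)_+\qquad(|x|\le\pi).$$

They are nonnegative and sum to one, and $w_j\le2/(\pi\lambda j^2)$ for $j\ne0$. The set $I=\{j:|j|\le\lceil2/(\alpha\lambda)\rceil\}$ has weight at least $1-\alpha$ and at most $7/(\alpha\lambda)$ elements. It satisfies (11).

Take $\omega^{(j)}=\omega^{(0)}+jv$, with $\omega^{(0)}$ and $v$ independent and uniform. These points are pairwise independent, so (12) holds. Moreover,

$$\Pi'_m-\Pi^0_m=\sum_{k\ne0}\mu_k\,e^{\mathrm ik\cdot\omega^{(0)}}\sum_jw_je^{\mathrm ij\,k\cdot v}.$$

The inner sum lies in $[0,1]$ and is nonzero with probability at most $\lambda$. So, with probability at least $1-\alpha$, no term with $|k|_1\le B$ survives. If $m\le B$, the pilot laws are then identical.

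If instead $m>B$ and $B^2/m\ge8d$, then by (13) the remaining terms have expected norm at most

$$\alpha\sum_{t\ge1}(t+1)^de^{-t^2B^2/(2m)}\le\alpha e^{-B^2/(4m)}.$$

Consequently the pilot laws are within $2\alpha$ in expected total variation whenever

$$m\le B,\qquad\text{or}\qquad\frac nm\ge\frac8{c_1^2}\ \text{ and }\ \log J\le\frac{c_1^2dn}{4m}.\tag{14}$$

**Step 4: Too few raters.** For a second construction, take $M=\lfloor(c_0\sqrt{n/d})^d\rfloor$ independent uniform points with equal weights. Again (12) holds. If

$$(J+1)^2\le\alpha M,\tag{15}$$

then the pilot raters and one new rater have distinct indices except with probability $\alpha$. Given distinct indices, and averaging over the points, they are i.i.d. from $\Pi^0$.

For small $c$, the hypotheses of the theorem imply (14) or (15). This is immediate if $m\le c\sqrt{nd}$. Otherwise $\log J\le cH_d$, and there are two cases.

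- If $n/m\ge\log(n/d)$, then $n/m\ge\log(1/c)$ and $\log J\le2cdn/m$. This gives (14).
- If $n/m<\log(n/d)$, then $J\le(n/d)^{2cd}$, while $M\ge(n/d)^{d/4}$. This gives (15).

**Step 5: Conclusion.** Consider the joint law of the pilot, a new rater and that rater's $n$ ratings, averaged over $\Pi'$. In either construction it is within $2\alpha$ of the corresponding law under $\Pi^0$. For the construction of Step 3, this follows by first replacing the pilot law and then noting that the new rater's $\omega$ is marginally uniform.

For a forecast, we may assume $0\le n\hat R\le1$. By (10) and (12), its error under $\Pi^0$ plus its average error under $\Pi'$ is at least

$$\frac1n\Big(\frac1{256}-2\alpha-\sqrt{8\alpha}\Big).$$

For small $\alpha$, one of the two errors is at least $1/(1000n)$.

For a learned rule, clip it at level $T=20$ as in Proposition 1. Under $\Pi^0$ the pilot is independent of the new rater, so the clipped rule has risk at least $R_n(\Pi^0)$. Its scaled loss $(V-W)^2$ has $L^2$ norm at most $4T^2$ under both joint laws. Changing the law and undoing the clipping, the average excess risk under $\Pi'$ is at least

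$$\frac1n\Big(\frac1{256}-8T^2\sqrt{2\alpha}-\frac1{4T^2}-\sqrt{8\alpha}\Big)\ge\frac1{1000n}$$

for small $\alpha$.

Finally, let $m\le c\sqrt{nd}$. By Step 3 and Markov's inequality, some realization of $\Pi'$ has both $\Pi'_m=\Pi^0_m$ and $nR_n(\Pi')\le2\sqrt{8\alpha}$. Together with (10), this proves the last assertion. ∎
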